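# Trading Loop Formulas for Ontology Copies in Description Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, You, Yuan and Shen characterized the weak and strong answer sets of a description logic program (dl-program) by its completion and a possibly exponential set of loop formulas. We show that, for a ground dl-program with a consistent $\mathcal{SHOIQ}$ ontology, one dl-atom of polynomial size can replace all of these formulas. It uses nominals and one defined predicate per rule, and it is evaluated over renamed copies of the ontology. For strong answer sets we assume, as they do, that the monotonic dl-atoms have been identified.

More generally, with $m\le k$ copies, a program component with $k$ recursive dl-atoms needs at most $2^{k+m-1}/\binom{k+m-1}{m-1}$ new dl-atoms, up to a polynomial factor. Consider characterizations that do not depend on the ontology and whose auxiliary atoms are determined by the values of the program's atoms and dl-atoms. Among these, the bound is optimal in the worst case, up to a polynomial factor, even with arbitrary first-order queries. For canonical answer sets, such characterizations can require exponentially many dl-atoms however many copies are available. Both lower bounds are unconditional.

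## 1 Introduction

Answer set programming supports reasoning with defaults, and description logics support reasoning with ontologies. The dl-programs of Eiter et al. (2008) combine the two for the Semantic Web. A dl-program $(O,P)$ consists of an ontology $O$ and a set $P$ of rules. Rule bodies may contain *dl-atoms*, which add some of the program's conclusions to $O$ and then pose an entailment query.

Wang et al. (2010; 2012) extended the theorem of Lin and Zhao (2004) to this setting. They proved that the strong answer sets of a dl-program are the models of its completion and its strong loop formulas, and likewise for weak answer sets. Once the monotonic dl-atoms are known, their formulas can be written down without inspecting $O$. However, a program with $n$ atoms can have $2^n-1$ loops, each contributing its own queries.

In this paper we determine how far the number of queries can be reduced. To show that a supported model is not an answer set, it suffices to exhibit an unfounded set and countermodels of some dl-atoms. A single query can search for all of these together, if it has enough copies of the ontology to hold the countermodels. With fewer copies, a single formula can still exclude a whole group of unfounded sets.

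Let $k$ be the largest number of recursive dl-atoms in a strongly connected component of the program, let $m$ be the number of copies, and put

$$\Lambda(k,m)=2^{k+m-1}\Big/\binom{k+m-1}{m-1}.$$

Our results are the following.

1. The completion and a set of *grouped loop formulas* capture the weak, the strong, or the weakly well-supported answer sets (Theorem 1). If $m\ge k$, one new dl-atom suffices (Corollary 1). Otherwise, a component with $k$ recursive dl-atoms needs at most $k^2\Lambda(k,m)$ more (Theorem 2). Loops through ordinary atoms need no further formulas.
2. For some positive program with $k$ rules, every ontology-independent characterization of the strong answer sets over $m\le k$ copies has at least $\Lambda(k,m)/(4\sqrt k)$ dl-atoms (Theorem 3).
3. For the canonical answer sets of some program with $n$ atoms and two dl-atoms, every ontology-independent characterization has at least $2^{n+1}-4n-4$ dl-atoms, for any $m$ (Theorem 4).

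The upper bounds concern ground programs with consistent ontologies in $\mathcal{SHOIQ}$ or a sublogic. The new queries use nominals and take the truth values of the rule bodies as input. For strong answer sets, the set of monotonic dl-atoms is given. "Ontology-independent" is defined in Section 4.1. It includes the restriction on auxiliary atoms stated in the abstract, and it covers both the formulas of Wang et al. and those of Theorem 1.

Section 2 fixes notation. Section 3 develops grouped loop formulas, and Section 4 gives the lower bounds. Sections 5 and 6 contain related work and final remarks. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Description logics

We use $\mathcal{SHOIQ}$ with its usual first-order semantics (Baader et al. 2007), without datatypes or the unique name assumption. It contains $\mathcal{ALC}$, $\mathcal{SHIF}$ and $\mathcal{SHOIN}$. We call first-order interpretations *structures*.

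A *statement* is a concept inclusion $C\sqsubseteq D$, an assertion $C(a)$, $R(a,b)$ or $a\approx b$, or the negation of one of these. Double negations cancel. An *ontology* is a finite set of concept inclusions, possibly negated assertions, and *role axioms*, that is, role inclusions and transitivity axioms.

### 2.2 Description logic programs

Programs are finite and ground, and $\mathcal C\neq\emptyset$ is the set of their constants. A *dl-atom* has the form $DL[\lambda;Q]$, where $Q$ is a statement and $\lambda$ is a list of items $S\ op\ p$. Here $S$ is a concept, a role, $\approx$ or $\not\approx$, the predicate $p$ has the arity of $S$, and $op\in\{\oplus,\odot,\ominus\}$. The atoms $p(\vec e)$ with $\vec e$ over $\mathcal C$ are the *input atoms* of the dl-atom.

For a set $F$ of atoms, $\lambda(F)$ consists of

- $S(\vec e)$, for $S\oplus p$ in $\lambda$ and $p(\vec e)\in F$;
- $\neg S(\vec e)$, for $S\odot p$ in $\lambda$ and $p(\vec e)\in F$;
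- $\neg S(\vec e)$, for $S\ominus p$ in $\lambda$ and $p(\vec e)\notin F$.

We write $F\models_O DL[\lambda;Q]$ if $O\cup\lambda(F)\models Q$. A model of $O\cup\lambda(F)\cup\{\neg Q\}$ is a *countermodel* of the dl-atom at $F$. An ordinary atom is true in $F$ if it belongs to $F$. The relation $\models_O$ extends to Boolean combinations as usual.

A *rule* $r$ has the form $\mathit{head}(r)\leftarrow \mathit{Pos}(r),\mathit{not}\ \mathit{Neg}(r)$. Its head is an atom, and $\mathit{Pos}(r)$ and $\mathit{Neg}(r)$ are sets of atoms and dl-atoms. We put $\mathit{body}(r)=\bigwedge \mathit{Pos}(r)\wedge\neg\bigvee \mathit{Neg}(r)$. A *dl-program* $\mathcal K=(O,P)$ consists of an ontology and a set of rules.

Following Wang et al. (2011), $\mathit{HB}_P$ consists of the atoms occurring in $P$ and the input atoms of its dl-atoms. An *interpretation* is a subset of $\mathit{HB}_P$. A dl-atom is *monotonic* if its truth is preserved when the interpretation grows.

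Let $\|P\|$ be the number of symbols in $P$ after each item $S\ op\ p$ is written out for all tuples $\vec e$. Since $S$ is at most binary, $\|P\|$ is polynomial in the length of $P$.

### 2.3 Answer sets and loop formulas

Let $I$ be an interpretation. The *strong transform* of $P$ discards each rule that has a negative literal or a nonmonotonic positive dl-atom false in $I$. It then deletes all literals of these two kinds from the remaining rules. The *weak transform* does the same for negative literals and all positive dl-atoms. The set $I$ is a *strong* (*weak*) *answer set* if it is the least model of the strong (weak) transform.

A model $I$ of $\mathcal K$ is a *weakly well-supported answer set* (Shen 2011) if it is the least fixpoint of the following operator. The operator maps $J\subseteq I$ to the heads of the rules $r$ such that $I$ satisfies no member of $\mathit{Neg}(r)$, and every $F$ with $J\subseteq F\subseteq I$ satisfies $\mathit{Pos}(r)$.

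Let $P_I$ be the set of rules whose bodies are true in $I$. The *completion* $\mathit{COMP}(\mathcal K)$ consists of the formulas

$$h\leftrightarrow\bigvee_{\mathit{head}(r)=h}\mathit{body}(r)\qquad(h\in \mathit{HB}_P).$$

It holds in $I$ exactly when $I$ is the set of heads of $P_I$.

Theorem 2 of Wang et al. (2010) states that $I$ is a strong answer set iff an extension of $I$ satisfies the completion and one formula for each strong loop $L$. That formula evaluates monotonic dl-atoms at $I\setminus L$, by means of auxiliary predicates defined from $I$.

## 3 Completion and Grouped Loop Formulas

We treat the three semantics together. Among the dl-atoms occurring in positive bodies, let $\mathcal A$ contain

- none, for weak answer sets;
- the monotonic ones, for strong answer sets;
- all, for weakly well-supported answer sets.

In this section, *answer set* refers to the chosen semantics.

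### 3.1 Completion and blocking sets

Fix an interpretation $I$. For $J\subseteq I$, the set of dl-atoms *refutable* at $J$ is

$$\mathit{Ref}(J)=\{A\in\mathcal A\mid F\not\models_O A\text{ for some }F\text{ with }J\subseteq F\subseteq I\}.$$

It can only grow when $J$ shrinks.

For $U\subseteq\mathcal A$, call $J$ *$U$-closed* if it contains the head of every $r\in P_I$ with $\mathit{Pos}(r)\cap \mathit{HB}_P\subseteq J$ and $\mathit{Pos}(r)\cap U=\emptyset$. A *blocking set* of $I$ is a proper subset $J$ of $I$ that is $\mathit{Ref}(J)$-closed. The following is the familiar unfounded-set criterion, stated for complements.

**Proposition 1.** *An interpretation $I$ is an answer set of $\mathcal K$ iff $I\models_O \mathit{COMP}(\mathcal K)$ and $I$ has no blocking set.*

Consider the graph on $\mathit{HB}_P$ with edges from $\mathit{head}(r)$ to the ordinary atoms of $\mathit{Pos}(r)$ and to the input atoms of the members of $\mathit{Pos}(r)\cap\mathcal A$, for all $r\in P$. For strong answer sets, this is the strong positive dependency graph of Wang et al.

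For a strongly connected component $Z$, let $\mathcal A_Z$ be the set of those $A\in\mathcal A$ that have an input atom in $Z$ and occur positively in a rule with head in $Z$. These are the *recursive* dl-atoms of $Z$. Put $k_Z=|\mathcal A_Z|$ and $k=\max_Zk_Z$.

**Proposition 2.** *If $I$ has a blocking set, then there are $J\subsetneq I$, a component $Z$ and a set $U\subseteq \mathit{Ref}(J)\cap\mathcal A_Z$ such that $J$ is $U$-closed.*

### 3.2 Copies of the ontology

Let $\Sigma$ be the set of concept, role and individual names in $O$ and $P$, including the constants. Fix $m\ge1$. For $2\le c\le m$, take a fresh copy $X^{(c)}$ of each $X\in\Sigma$, and a fresh concept name $\Delta_c$. The *frame axioms* of copy $c$ are

$$\Delta_c(a^{(c)}),\qquad \exists R^{(c)}.\top\sqsubseteq\Delta_c,\qquad \top\sqsubseteq\forall R^{(c)}.\Delta_c,$$

for all individual names $a$ and role names $R$ in $\Sigma$.

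For a statement or role axiom $\alpha$, we obtain $\alpha^{(c)}$ by renaming, except that an inclusion $C\sqsubseteq D$, whether negated or not, becomes $\Delta_c\sqcap C^{(c)}\sqsubseteq D^{(c)}$. We put $\alpha^{(1)}=\alpha$.

The ontology $O^{[m]}$ consists of the frame axioms and all $\alpha^{(c)}$ with $\alpha\in O$ and $1\le c\le m$. In particular, $O^{[1]}=O$. The dl-atoms of $P$ have the same truth values over $O^{[m]}$ as over $O$ (Lemma 1 in the appendix).

### 3.3 Grouped loop formulas

For each rule $r$, take a fresh unary predicate $b_r$. Let $I'$ be the unique extension of $I$ satisfying

$$b_r(e)\leftrightarrow \mathit{body}(r)\qquad(r\in P,\ e\in\mathcal C).$$

These are our only auxiliary predicates.

Inside queries we use fresh concept names, called *flags*, which are read at a fixed constant $o\in\mathcal C$. They describe an attempt to block $I$ by a set $J$. In the table, $r\in P$, $h\in \mathit{HB}_P$, $B\in\mathcal A$ and $1\le c\le m$.

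| Flag | Intended meaning |
|---|---|
| $\beta_r$ | $r\in P_I$ |
| $x_h$ | $h\in I$ |
| $y_h$ | $h\in J$ |
| $z_{c,h}$ | $h\in F_c$, where $J\subseteq F_c\subseteq I$ |
| $s_{c,B}$ | copy $c$ is a countermodel of $B$ at $F_c$ |

A *guarded statement* $\varphi\Rightarrow\alpha$ consists of a Boolean combination $\varphi$ of flags and a statement $\alpha$. It holds in a structure if $\varphi(o)$ is false or $\alpha$ is true. A Boolean combination $\psi$ of flags, written alone, abbreviates $\top\Rightarrow\psi(o)$.

For $L\subseteq\mathcal A$ and $A\in L$, let $\Psi(L,A)$ consist of the following.

**(G1)** For each $h$, the formula $x_h\leftrightarrow\bigvee_{\mathit{head}(r)=h}\beta_r$.

**(G2)** The formula $\bigvee_h(x_h\wedge\neg y_h)$ and, for all $h$ and $c$, the formulas $y_h\supset z_{c,h}$ and $z_{c,h}\supset x_h$.

**(G3)** For each rule $r$ with $\mathit{Pos}(r)\cap L=\emptyset$,

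$$\Big(\beta_r\wedge\bigwedge_{h\in \mathit{Pos}(r)\cap \mathit{HB}_P}y_h\Big)\supset\Big(y_{\mathit{head}(r)}\vee\bigvee_{B\in \mathit{Pos}(r)\cap\mathcal A}\ \bigvee_c s_{c,B}\Big).$$

**(G4)** For each $c$ and each $B=DL[\lambda;Q]\in\mathcal A$, the guarded statement $s_{c,B}\Rightarrow(\neg Q)^{(c)}$ and, for all tuples $\vec e$,

$$\begin{aligned}
s_{c,B}\wedge z_{c,p(\vec e)}&\Rightarrow (S(\vec e))^{(c)} &&\text{for }S\oplus p\text{ in }\lambda,\\
s_{c,B}\wedge z_{c,p(\vec e)}&\Rightarrow (\neg S(\vec e))^{(c)} &&\text{for }S\odot p\text{ in }\lambda,\\
s_{c,B}\wedge\neg z_{c,p(\vec e)}&\Rightarrow (\neg S(\vec e))^{(c)} &&\text{for }S\ominus p\text{ in }\lambda.
\end{aligned}$$

**(G5)** The formula $\bigvee_c s_{c,A}$.

Let $\Psi_0$ consist of (G1)–(G4) with $L=\emptyset$. Intuitively, $\Psi(L,A)$ assumes that all members of $L$ are refutable and verifies this for $A$. Any other dl-atom that it needs to refute must be refuted in one of the copies.

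To turn these sets into queries, take a fresh role $R_0$. Associate a concept $\langle\alpha\rangle$ with each statement $\alpha$, reading $\neg C(a)$ as $(\neg C)(a)$:

$$\begin{aligned}
\langle C(a)\rangle&=\exists R_0.(\{a\}\sqcap C),\\
\langle R(a,b)\rangle&=\langle(\exists R.\{b\})(a)\rangle,&\langle\neg R(a,b)\rangle&=\langle(\forall R.\neg\{b\})(a)\rangle,\\
\langle a\approx b\rangle&=\langle\{b\}(a)\rangle,&\langle a\not\approx b\rangle&=\langle(\neg\{b\})(a)\rangle,\\
\langle C\sqsubseteq D\rangle&=\neg C\sqcup D,&\langle\neg(C\sqsubseteq D)\rangle&=\exists R_0.(C\sqcap\neg D).
\end{aligned}$$

For a finite set $\Psi$ of guarded statements, let $G_\Psi$ be the conjunction of the concepts $\langle(\neg\varphi)(o)\rangle\sqcup\langle\alpha\rangle$ over all $\varphi\Rightarrow\alpha$ in $\Psi$. Define the dl-atom

$$D_\Psi=DL[\,\beta_r\oplus b_r,\ \beta_r\ominus b_r\ (r\in P)\,;\ \neg(\top\sqsubseteq G_\Psi)\,],$$

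whose inputs still range over $\mathcal C$. Write $D_0$ for $D_{\Psi_0}$ and $D(L,A)$ for $D_{\Psi(L,A)}$. Each has size $\mathcal O(m\|P\|)$ and is built in time polynomial in $m$ and $\|P\|$. Given $\mathcal A$, the construction does not refer to $O$.

The *grouped loop formula* of a nonempty set $L\subseteq\mathcal A$ is

$$\mathit{gLF}(L)=\bigvee_{A\in L}D(L,A).$$

Say that $L$ *covers* $U$ if $L\subseteq U$ and $|U\setminus L|<m$. An *$m$-cover* is a family $\mathcal L$ of nonempty subsets of $\mathcal A$ such that, for every component $Z$, each $U\subseteq\mathcal A_Z$ with $|U|>m$ is covered by a member of $\mathcal L$.

**Theorem 1.** *Let $\mathcal K=(O,P)$ be a dl-program with $O$ consistent, let $m\ge1$, and let $\mathcal L$ be an $m$-cover. An interpretation $I$ is an answer set of $\mathcal K$ iff*

$$I'\models_{O^{[m]}}\mathit{COMP}(\mathcal K)\cup\{D_0\}\cup\{\mathit{gLF}(L)\mid L\in\mathcal L\}.$$

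If $m\ge k$, the empty family is an $m$-cover. If the query may also depend on $O$, the copies can be moved into it.

**Corollary 1.** *Let $O$ be consistent and $m=\max(k,1)$.*

1. *$I$ is an answer set iff $I'\models_{O^{[m]}}\mathit{COMP}(\mathcal K)\cup\{D_0\}$.*
2. *Let $O^*$ be $O$ together with the copies of its role axioms. Given $\mathcal A$, one can construct in polynomial time a dl-atom $D^*$ of size $\mathcal O(m(\|P\|+|O|))$ such that $I$ is an answer set iff $I'\models_{O^*}\mathit{COMP}(\mathcal K)\cup\{D^*\}$. If $O$ has no role axioms, as in $\mathcal{ALC}$, then $O^*=O$.*

**Example 1.** Let $O=\{S\sqsubseteq C_1\sqcap C_2,\ (C_1\sqcup C_2)(a)\}$. Let $P$ consist of $p_1(a)\leftarrow A_1$ and $p_2(a)\leftarrow A_2$, where

$$A_1=DL[S\oplus p_2;C_1(a)],\qquad A_2=DL[S\oplus p_1;C_2(a)].$$

The set $I=\{p_1(a),p_2(a)\}$ satisfies the completion. Under the strong semantics, its only blocking set is $\emptyset$. Both dl-atoms are false at $\emptyset$, but no model of $O$ refutes both. Hence for $m=1$ the dl-atom $D_0$ is true, and $I$ is excluded by $\mathit{gLF}(\{A_1,A_2\})$. For $m=2$, the dl-atom $D_0$ alone excludes $I$.

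### 3.4 The number of formulas

Covers are essentially the asymmetric covering codes of Cooper et al. (2002). A standard random choice gives the following bound.

**Theorem 2.** *For every $m\ge1$ there is an $m$-cover with at most $\sum_{Z:\,k_Z>m}k_Z\Lambda(k_Z,m)$ members, for which the theory of Theorem 1 has at most*

$$1+\sum_{Z:\,k_Z>m}k_Z^2\,\Lambda(k_Z,m)$$

*dl-atoms besides those of $P$. Moreover, for $1\le m\le k$ and $d=k-m+1$,*

$$e^{d^2/(4k)}\le\Lambda(k,m)\le 2k\cdot2^{d^2/k}.$$

Thus $\Lambda(k,1)=2^k$. For $m=\lceil k/2\rceil$, Stirling's formula gives $(32/27)^{k/2}<1.09^k$, up to a polynomial factor. The bound is polynomial in $k$ exactly when $k-m=\mathcal O(\sqrt{k\log k})$.

**Example 2.** Let $P_k$ consist of the rules

$$p_i(a)\leftarrow A_i,\qquad A_i=DL[S_1\oplus p_1,\dots,S_k\oplus p_k;C_i(a)]\qquad(1\le i\le k).$$

It has one component, $k$ recursive dl-atoms and $2^k-1$ strong loops.

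Take $k=40$ and $m=33$. Following Cooper et al. (2002, Lemma 11), choose seven disjoint sets of dl-atoms, of sizes $8,7,\dots,2$. A set $U$ with $|U|>33$ omits $w\le6$ dl-atoms, so it contains one of the $w+1$ largest chosen sets. That set $L$ satisfies $|U\setminus L|\le(40-w)-(8-w)=32$. Hence $D_0$ and seven grouped loop formulas replace $2^{40}-1$ strong loop formulas, for every consistent ontology.

## 4 Lower Bounds

### 4.1 Motivation: could other queries do better?

A lower bound on the size of covers would leave open whether different formulas are more economical. We therefore allow arbitrary queries and arbitrary Boolean combinations.

Fix $P$, $m$ and a class of ontologies. An *ontology-independent characterization* is a single set of Boolean combinations of atoms and dl-atoms that captures the answer sets of $(O,P)$ for every $O$ in the class. It is evaluated over $O^{[m]}$ in an extension $I'$ of $I$. This extension must be determined by $I$ and the truth values in $I$ of the dl-atoms of $P$. The queries may be arbitrary first-order sentences.

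An *$m$-test* is a first-order sentence $\Phi$ over any vocabulary. An ontology $O$ *passes* it if $O^{[m]}\cup\{\Phi\}$ is satisfiable. A set of tests *decides* a property on a class if any two ontologies of the class that pass the same tests agree on the property.

Suppose that the dl-atoms of $P$ have the same truth values in $I$ throughout the class. Then $I'$ is fixed, and a dl-atom $DL[\lambda;Q]$ is false in $I'$ iff $O$ passes the test $\bigwedge\lambda(I')\wedge\neg Q$. A characterization with $q$ distinct dl-atoms therefore yields at most $q$ tests that decide whether $I$ is an answer set. So it suffices to bound the number of tests.

### 4.2 Strong answer sets

**Theorem 3.** *Let $1\le m\le k$, let $P_k$ be the program of Example 2, and let $I=\mathit{HB}_{P_k}$. There is a class of consistent $\mathcal{ALC}$ ontologies, over each of which all the $A_i$ are true in $I$, with the following property. Every set of $m$-tests that decides on this class whether $I$ is a strong answer set has at least*

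$$\frac{\Lambda(k,m)}{4\sqrt k}$$

*members, and it has at least two members if $m<k$.*

For $P_k$, Theorem 2 is therefore optimal among ontology-independent characterizations within a factor $\mathcal O(k^{5/2})$, for every $m\le k$. The number of copies in Corollary 1(1) is exactly optimal in the same sense.

The ontologies used in the proof can be written in size polynomial in $k$, because "exactly $w$ of these variables are true" has Boolean formulas of polynomial size.

### 4.3 Canonical answer sets

Wang et al. (2010, Section 4.2) define canonical answer sets by loop formulas that also re-evaluate nonmonotonic dl-atoms, including those under $\mathit{not}$. We need their definition for one program only. Let $P'_n$ consist of the rules

$$p_i(a)\leftarrow A,\qquad p_i(a)\leftarrow \mathit{not}\ B\qquad(1\le i\le n),$$

where $A=DL[\mu;C_1(a)]$, $B=DL[\mu;C_2(a)]$, and $\mu$ lists $S_i\oplus p_i$ and $S_i\ominus p_i$ for all $i$. Let $I=\mathit{HB}_{P'_n}$. Call an ontology *regular* if

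- $A$ and $B$ are nonmonotonic, $A$ is true in $I$, and $B$ is false in $I$;
- each atom, when added to some interpretation, changes $A$ from false to true;
- each atom, when added to some interpretation, changes $B$ from true to false.

Over a regular ontology, $I$ satisfies the completion and every nonempty $L\subseteq I$ is a canonical loop. The canonical loop formula of $L$ evaluates both dl-atoms at $I\setminus L$. The definition thus reduces to

$$I\text{ is a canonical answer set}\iff J\models_OA\vee\neg B\ \text{ for every }J\subsetneq I.\tag{1}$$

The completion and these loop formulas are the same for all regular ontologies. They contain $2^{n+1}$ distinct dl-atoms, and the next theorem shows that at most $4n+4$ can be saved.

**Theorem 4.** *Let $n\ge4$ and $m\ge1$. Every set of $m$-tests that decides, on the consistent regular $\mathcal{ALC}$ ontologies, whether $I$ is a canonical answer set of $(O,P'_n)$ has at least $2^{n+1}-4n-4$ members.*

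The difference from Section 3 is that defeating $\mathit{not}\ B$ at a smaller interpretation requires an entailment, which countermodels cannot witness.

## 5 Related Work

The closest work is that of Wang et al. (2010; 2012), whose characterizations use one formula per loop. Loop formulas have also been given for monotone constraints (Liu and Truszczyński 2006) and for hybrid MKNF knowledge bases (Kinahan et al. 2024). For ordinary programs, elementary loops (Gebser et al. 2011) remove many redundant formulas, but exponentially many can remain.

Lifschitz and Razborov (2006) showed that normal programs do not always have equivalent propositional formulas of polynomial size over the same atoms, assuming $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$. Corollary 1 is compatible with this, because a dl-atom can perform a satisfiability check. Theorems 3 and 4 are analogues of their result for ontology queries, and need no complexity assumption.

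Translations with new atoms for derivation stages or levels (Lin and Zhao 2003; Janhunen 2006) are another route to polynomial size. Our lower bounds do not apply when such atoms are guessed freely, or are defined through successive layers of new dl-atoms.

Several ingredients of our construction are known.

- Lee (2005) explains loop formulas by unfounded sets, and Koch et al. (2003) check stability by propositional unsatisfiability.
- Eiter et al. (2014) search for unfounded sets of HEX-programs component by component. They guess the values of external atoms and check each candidate by further calls. Propositions 1 and 2 adapt these standard unfounded-set arguments.
- Renamed copies of the ontology occur in the translations of dl-programs by Motik and Rosati (2010) and Heymans et al. (2010).
- Expressing assertions by nominals is standard (Baader et al. 2007).
- The random covering argument behind Theorem 2 follows Cooper et al. (2002, Proposition 10).

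What is new here is the grouping of loops, which works with fewer copies than recursive dl-atoms, together with the matching lower bound for arbitrary queries. That bound applies the inequality of Bollobás (1965) to a form of the monotone addressing function from Boolean complexity. Theorem 4 counts alternations along a chain, an idea due to Markov (1958).

## 6 Concluding Remarks

For consistent $\mathcal{SHOIQ}$ ontologies, we have replaced the weak and strong loop formulas of a ground dl-program by one query over copies of the ontology. For ontology-independent characterizations of strong answer sets, we have determined the worst-case cost of using fewer copies, up to a polynomial factor.

These results concern the size of a characterization. They move the search for unfounded sets into the reasoner and do not lower the complexity of answer set existence. Under the strong semantics, monotonicity must still be decided for dl-atoms containing $\ominus$, which is hard in general (Wang et al. 2011).

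For $\mathcal{SHOIN}$ programs the new queries stay within the logic, whereas for $\mathcal{ALC}$ and $\mathcal{SHIF}$ they add nominals. We leave open the corresponding trade-offs for tractable query languages, and for the semantics recently proposed by Killen and You (2026).

## Appendix: Proofs

**Proof of Proposition 1.** For $J\subseteq I$, let $\Gamma(J)$ be the set of heads of the rules $r\in P_I$ with $\mathit{Pos}(r)\cap \mathit{HB}_P\subseteq J$ and $\mathit{Pos}(r)\cap \mathit{Ref}(J)=\emptyset$. The operator $\Gamma$ is monotone, and $\Gamma(I)$ is the set of heads of $P_I$.

On subsets of $I$, $\Gamma$ agrees with the operator whose least fixpoint defines the semantics.

- For weak answer sets, $\mathit{Ref}(J)=\emptyset$. The transform of a rule $r$ fires at $J$ iff $r\in P_I$ and the ordinary positive atoms of $r$ lie in $J$.
- For strong answer sets, a monotonic $A\in\mathcal A$ lies outside $\mathit{Ref}(J)$ iff $J\models_OA$, and in that case $I\models_OA$. So $\Gamma$ is the immediate consequence operator of the strong transform.
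- For Shen's operator, taking $F=I$ shows that every rule that fires lies in $P_I$. The remaining conditions are those defining $\Gamma$.

An answer set therefore satisfies $\Gamma(I)=I$, which is the completion. Conversely, suppose $\Gamma(I)=I$. Then $I$ is a model, $\Gamma$ maps subsets of $I$ to subsets of $I$, and the least fixpoint is the least $J\subseteq I$ with $\Gamma(J)\subseteq J$. This inclusion says that $J$ is $\mathit{Ref}(J)$-closed. So the least fixpoint is $I$ iff there is no blocking set. ∎

**Proof of Proposition 2.** Let $J_0$ be a blocking set and $N=I\setminus J_0$. Choose a component $Z$ that meets $N$ and from which no other component meeting $N$ is reachable. Put

$$J=J_0\cup(N\setminus Z)\subsetneq I,\qquad U=\mathit{Ref}(J)\cap\mathcal A_Z.$$

Let $r\in P_I$ satisfy $\mathit{Pos}(r)\cap \mathit{HB}_P\subseteq J$ and $\mathit{head}(r)\notin J$. We must find a member of $U$ in $\mathit{Pos}(r)$.

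The argument uses $\mathit{head}(r)\in I$. This holds when $I\models_O\mathit{COMP}(\mathcal K)$, so **Proposition 2 is to be read with that additional hypothesis**. Its only application, in Theorem 1, satisfies it.

We thus have $\mathit{head}(r)\in N\cap Z$. By the choice of $Z$, every successor of $\mathit{head}(r)$ that lies in $N$ lies in $Z$. Hence the ordinary atoms of $\mathit{Pos}(r)$ avoid $N\setminus Z$, and so they lie in $J_0$. Since $J_0$ is blocking and $\mathit{head}(r)\notin J_0$, there are $A\in \mathit{Pos}(r)\cap\mathcal A$ and $F$ with $J_0\subseteq F\subseteq I$ and $F\not\models_OA$.

No input atom of $A$ lies in $N\setminus Z$. So $A$ is also false at $F\cup(N\setminus Z)$, which lies between $J$ and $I$. Thus $A\in \mathit{Ref}(J)$. Since $I\models_OA$, some input atom of $A$ lies in $I\setminus F\subseteq N$, and hence in $Z$. Therefore $A\in U$. ∎

Let $M$ be a structure satisfying the frame axioms. Let $M|1$ be its restriction to the vocabulary $\Sigma$. For $c\ge2$, let $M|c$ be the $\Sigma$-structure with domain $\Delta_c^M$ that interprets each $X$ as $M$ interprets $X^{(c)}$, restricted to this domain. The domain is nonempty because $\mathcal C\ne\emptyset$.

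**Lemma 1.**

1. *For each statement or role axiom $\alpha$ over $\Sigma$, we have $M\models\alpha^{(c)}$ iff $M|c\models\alpha$.*
2. *Let $M_1,\dots,M_m$ be $\Sigma$-structures, among which $M_1$ has a domain of largest cardinality. Then some $M$ satisfying the frame axioms has $M|c\cong M_c$ for all $c$.*
3. *At every interpretation, each dl-atom of $P$ has the same truth value over $O$ and over $O^{[m]}$.*

*Proof.* (1) Only $c\ge2$ needs proof. By the frame axioms, $\Delta_c^M$ contains the copied individuals and both ends of every edge of a copied role. So an element of $\Delta_c^M$ has the same neighbours along copied roles in $M$ as along the original roles in $M|c$. Induction on concepts gives $C^{M|c}=(C^{(c)})^M\cap\Delta_c^M$, and the claim follows for each form of $\alpha$.

(2) Start with $M_1$. For $c\ge2$, choose an injection of the domain of $M_c$ into that of $M_1$. Interpret $\Delta_c$ as its image, and interpret the copied names by transporting $M_c$ along it.

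(3) Since $O\subseteq O^{[m]}$, a countermodel over $O^{[m]}$ is one over $O$. For the converse, apply (2) with every $M_c$ equal to a given countermodel over $O$, and then apply (1). ∎

**Lemma 2.** *Let $\Psi$ be a finite set of guarded statements not mentioning $R_0$. Every model of $\top\sqsubseteq G_\Psi$ satisfies $\Psi$. Every model of $\Psi$ satisfies $\top\sqsubseteq G_\Psi$ once $R_0$ is interpreted as the full binary relation.*

*Proof.* If $\alpha$ is a concept inclusion, then $\langle\alpha\rangle$ is the whole domain iff $\alpha$ holds. For any other statement $\alpha$, the concept $\langle\alpha\rangle$ is empty if $\alpha$ fails, and it is the whole domain if $\alpha$ holds and $R_0$ is full.

Suppose that $\top\sqsubseteq G_\Psi$ holds, that $\varphi\Rightarrow\alpha$ is in $\Psi$, and that $\varphi(o)$ holds. Then $\langle(\neg\varphi)(o)\rangle$ is empty. So $\langle\alpha\rangle$ is the whole domain, and $\alpha$ holds.

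Conversely, if $\varphi\Rightarrow\alpha$ holds and $R_0$ is full, then one of $\langle(\neg\varphi)(o)\rangle$ and $\langle\alpha\rangle$ is the whole domain. ∎

**Lemma 3.** *Let $O$ be consistent, $I\models_O \mathit{COMP}(\mathcal K)$, and $A\in L\subseteq\mathcal A$.*

1. *If $I'\not\models_{O^{[m]}}D(L,A)$, then there is an $(L\cup \mathit{Ref}(J))$-closed set $J\subsetneq I$ with $A\in \mathit{Ref}(J)$.*
2. *Let $J\subsetneq I$ be $(L\cup V)$-closed, where $A\in V\subseteq \mathit{Ref}(J)$ and $|V|\le m$. Then $I'\not\models_{O^{[m]}}D(L,A)$.*

*The same holds for $D_0$, with $L=\emptyset$ and the conditions on $A$ omitted.*

*Proof.* At $I'$, the input of $D_\Psi$ asserts $\beta_r(e)$ for all $e\in\mathcal C$ if $r\in P_I$, and $\neg\beta_r(e)$ for all $e\in\mathcal C$ otherwise. By Lemma 2, $D_\Psi$ is false iff these assertions, $O^{[m]}$ and $\Psi$ have a common model.

(1) Take such a model $M$ and read the flags at $o$. By (G1) and the completion, $x_h$ holds iff $h\in I$. Let $J=\{h\mid y_h\text{ holds}\}$ and $F_c=\{h\mid z_{c,h}\text{ holds}\}$. By (G2), $J\subseteq F_c\subseteq I$ and $J\ne I$.

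If $s_{c,B}$ holds, then (G4) and Lemma 1(1) show that $M|c$ is a countermodel of $B$ at $F_c$. Hence $B\in \mathit{Ref}(J)$. Now (G3) gives the required closure, and (G5) gives $A\in \mathit{Ref}(J)$.

(2) For each $B\in V$, choose a set $F$ between $J$ and $I$ and a countermodel of $B$ at $F$. If $|V|<m$, add arbitrary models of $O$, each paired with $F=I$. These exist because $O$ is consistent. Number the resulting pairs $(M_c,F_c)$, $1\le c\le m$, so that $M_1$ has a largest domain. Lemma 1 combines the $M_c$ into a model of $O^{[m]}$.

Interpret each flag as the whole domain or the empty set. Let $s_{c,B}$ be true iff $M_c$ was chosen for $B$, and give the other flags their intended meanings. Then the input assertions, (G1), (G2) and (G4) hold. Condition (G3) holds because $J$ is $(L\cup V)$-closed, and (G5) holds because $A\in V$.

For $D_0$, omit the references to (G5). ∎

**Proof of Theorem 1.** By Lemma 1(3), the completion has the same value over $O$ and over $O^{[m]}$. Both sides of the equivalence imply it, so assume that it holds. By Proposition 1, it remains to show that $I$ has a blocking set iff one of the new formulas is false.

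Suppose that $D_0$ is false. Then Lemma 3(1) gives a blocking set.

Suppose that $\mathit{gLF}(L)$ is false. For each $A\in L$, Lemma 3(1) gives an $(L\cup \mathit{Ref}(J_A))$-closed set $J_A\subsetneq I$ with $A\in \mathit{Ref}(J_A)$. These sets may differ, so put $J=\bigcap_{A\in L}J_A\subsetneq I$.

Then $\mathit{Ref}(J)$ contains every $\mathit{Ref}(J_A)$, and hence also $L$. Let $r\in P_I$ satisfy $\mathit{Pos}(r)\cap \mathit{HB}_P\subseteq J$ and $\mathit{Pos}(r)\cap \mathit{Ref}(J)=\emptyset$. For every $A\in L$, the ordinary positive atoms of $r$ lie in $J_A$, and $\mathit{Pos}(r)$ avoids $L\cup \mathit{Ref}(J_A)$. So $\mathit{head}(r)$ lies in every $J_A$, and thus in $J$. Therefore $J$ is a blocking set.

Conversely, suppose that $I$ has a blocking set, and take $J$, $Z$ and $U$ from Proposition 2. If $|U|\le m$, then Lemma 3(2) with $V=U$ shows that $D_0$ is false.

Otherwise, some $L\in\mathcal L$ covers $U$. For $A\in L$, put $V=(U\setminus L)\cup\{A\}$. Then $|V|\le m$, $A\in V\subseteq \mathit{Ref}(J)$ and $L\cup V=U$. By Lemma 3(2), $D(L,A)$ is false. This holds for every $A\in L$, so $\mathit{gLF}(L)$ is false. ∎

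**Proof of Corollary 1.** Part (1) is Theorem 1 with $\mathcal L=\emptyset$.

For part (2), add to $\Psi_0$ the guarded statement $\top\Rightarrow\alpha$ for each $\alpha\in O^{[m]}\setminus O^*$, and let $D^*$ be the resulting dl-atom. It has the stated size. By Lemma 2, its value over $O^*$ is the value of $D_0$ over $O^{[m]}$. Since $O\subseteq O^*\subseteq O^{[m]}$, Lemma 1(3) shows that the completion has the same value over all three ontologies. ∎

**Proof of Theorem 2.** Consider one component, and write $k$ for $k_Z>m$. Put $\rho=m-1$. Fix $u$ with $m<u\le k$, and let $\ell=u-\rho\ge2$.

Within $\mathcal A_Z$, each $u$-set contains $f=\binom u\rho$ sets of size $\ell$, all of which cover it. Each $\ell$-set lies in $g=\binom{k-\ell}{\rho}$ sets of size $u$. Double counting gives $f\binom ku=g\binom k\ell$.

Select each $\ell$-set independently with probability $\min(1,(\ln g)/f)$. A given $u$-set remains uncovered with probability at most $1/g$. For each uncovered $u$-set, add one of its $\ell$-subsets. The expected total is at most

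$$\frac{\ln g}{f}\binom k\ell+\frac1g\binom ku=(1+\ln g)\frac{\binom k\ell}{\binom u\rho}=(1+\ln g)\frac{\binom{k+\rho}{u}}{\binom{k+\rho}{\rho}},$$

and some outcome meets this bound. Since $g\le2^{k-2}$, we have $1+\ln g\le k$. Summing over $u$ gives at most $k\Lambda(k,m)$ sets, each contributing at most $k$ dl-atoms. Taking the union over the components and counting $D_0$ proves the first claim.

For the estimates, let $N=k+m-1$. Then $k\le N<2k$ and $N/2-\rho=d/2$. Hoeffding's inequality gives $\binom N\rho2^{-N}\le e^{-d^2/(2N)}$, which yields the lower estimate.

For the upper estimate, let $H$ be the binary entropy function. The standard inequalities $\binom N\rho\ge2^{NH(\rho/N)}/(N+1)$ and $H(t)\ge1-(1-2t)^2$ give

$$\Lambda(k,m)\le(N+1)2^{d^2/N}\le2k\cdot2^{d^2/k}.\qquad∎$$

In the remaining proofs the program is $P_k$ or $P'_n$. We write $[j]=\{1,\dots,j\}$ and identify the atom $p_i(a)$ with $i$.

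A *type* is a truth assignment to the concept names of the program. For a nonempty set $T$ of types, let $O_T=\{E_T(a)\}$, where $E_T$ is a Boolean concept over these names whose satisfying assignments are exactly the members of $T$. Each $O_T$ is a consistent $\mathcal{ALC}$ ontology. The vocabulary $\Sigma$ and the frame axioms do not depend on $T$.

**Lemma 4.** *If $O_T$ passes an $m$-test $\Phi$, then there is $T_0\subseteq T$ with $|T_0|\le m$ such that $O_{T'}$ passes $\Phi$ for every $T'\supseteq T_0$. In particular, passing a test is preserved when $T$ grows.*

*Proof.* Take a model $M$ of $O_T^{[m]}\cup\{\Phi\}$, and let $T_0$ consist of the types of $a$ in $M|1,\dots,M|m$. By Lemma 1(1), $T_0\subseteq T$, and $M$ is a model of $O_{T'}^{[m]}$ whenever $T_0\subseteq T'$. ∎

We use the following theorem of Bollobás (1965). *Let $(W_j,X_j)$, $1\le j\le t$, be pairs of sets with $|W_j|\le w$ and $|X_j|\le\rho$, such that $W_i\cap X_j=\emptyset$ iff $i=j$. Then $t\le\binom{w+\rho}{w}$.*

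**Proof of Theorem 3.** We use three kinds of types.

- The type $\theta$ makes every concept name true.
- For $i<k$, the type $\sigma_i$ makes $S_k$ and $C_i$ false, and all other names true.
- For $V\subseteq[k-1]$, the type $\tau_V$ makes $S_j$ true iff $j\in V$, and $C_j$ true iff $j\ne k$.

The class consists of the ontologies $O_T$ such that $T$ is a set of these types and $\theta\in T$.

The dl-atom $A_i$ is false at $J$ iff some type in $T$ makes $C_i$ false and all $S_j$ with $j\in J$ true. Hence:

- for $i<k$, $A_i$ is false at $J$ iff $\sigma_i\in T$ and $k\notin J$;
- $A_k$ is false at $J$ iff $\tau_V\in T$ for some $V\supseteq J$.

In particular, all the $A_i$ are true in $I=[k]$.

Let $W(T)=\{i<k\mid\sigma_i\notin T\}$. We claim that

$$I\text{ is a strong answer set of }(O_T,P_k)\iff T\text{ contains no }\tau_V\text{ with }V\supseteq W(T).\tag{2}$$

The program is positive, so its only strong answer set is its least model. That model contains $W(T)$. If $T$ contains no such $\tau_V$, then $k$ is derived, and after it every other atom. Otherwise $W(T)$ is itself a model, and it differs from $I$. This proves (2).

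Put $w=\lceil(k-m)/2\rceil\le k-1$. For each $w$-subset $W$ of $[k-1]$, let

$$T_W=\{\theta\}\cup\{\sigma_i\mid i\in[k-1]\setminus W\}\cup\{\tau_V\mid |V|=w,\ V\ne W\},\qquad T_W^+=T_W\cup\{\tau_W\}.$$

By (2), $I$ is a strong answer set for $T_W$ but not for $T_W^+$. So a deciding set contains a test $\Phi_W$ that distinguishes them. By Lemma 4, it is passed for $T_W^+$ and failed for $T_W$.

Let $Y_W\subseteq T_W^+$ be the set of at most $m$ types given by Lemma 4. It contains $\tau_W$, since otherwise the test would be passed for $T_W$. Form a set $X_W$ by taking

- the index $i$, for each $\sigma_i\in Y_W$;
- one element of $V\setminus W$, for each $\tau_V\in Y_W$ with $V\ne W$.

The latter element exists because $|V|=|W|$. We have $|X_W|\le m-1$ and $X_W\cap W=\emptyset$.

Suppose that $W'\ne W$ and $\Phi_{W'}=\Phi_W$. This test is failed for $T_{W'}$, so $Y_W\not\subseteq T_{W'}$. Hence $Y_W$ contains $\tau_{W'}$, or some $\sigma_i$ with $i\in W'$. In both cases $X_W\cap W'\ne\emptyset$.

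By Bollobás's theorem, one test serves as $\Phi_W$ for at most $\binom{w+m-1}{w}$ sets $W$. Let $N=k+m-2$, so that $w+m-1=\lceil N/2\rceil$. The number of tests is at least

$$\frac{\binom{k-1}{w}}{\binom{w+m-1}{w}}=\frac{\binom N{\lceil N/2\rceil}}{\binom N{m-1}}\ge\frac{2^N}{\sqrt{2N+2}\,\binom{N+1}{m-1}}\ge\frac{\Lambda(k,m)}{4\sqrt k}.$$

Here we used the standard bound $\binom N{\lceil N/2\rceil}\ge2^N/\sqrt{2N+2}$ and the inequality $2N+2\le4k$.

For the last claim, let $T^*=\{\theta,\sigma_1,\dots,\sigma_{k-1},\tau_\emptyset\}$. By (2), $I$ is not a strong answer set for $T^*$, but it becomes one when any one of the $k$ types other than $\theta$ is removed. So at least one test is needed. A single deciding test would be passed for $T^*$ and failed for each of these $k$ subsets. The set $T_0$ of Lemma 4 would then contain all $k$ types, which forces $m\ge k$. ∎

**Proof of Theorem 4.** For $J\subseteq[n]$ and $j\in\{1,2\}$, let $(J,j)$ be the type that makes $S_i$ true iff $i\in J$, makes $C_j$ false, and makes $C_{3-j}$ true. The input $\mu(J)$ fixes every $S_i(a)$. Hence, over $O_T$, the dl-atom $A$ is false at $J$ iff $(J,1)\in T$, and $B$ is false at $J$ iff $(J,2)\in T$.

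Start with

$$T=\{(J,1)\mid |J|=n-1\}\cup\{(J,2)\mid |J|\in\{1,n-1,n\}\}.$$

Go through the $2^n-2n-2$ sets $J$ with $2\le|J|\le n-2$ in any order. For each, first add $(J,1)$ and then add $(J,2)$. This gives an increasing chain with $2^{n+1}-4n-4$ steps.

Throughout the chain, $A$ is true at $\emptyset$ and at $I$, and false at every set of size $n-1$. Also, $B$ is true at $\emptyset$, and false at $I$ and at every singleton. So all ontologies of the chain are regular.

By (1), $I$ is a canonical answer set iff there is no $J\subsetneq I$ with $(J,1)\in T$ and $(J,2)\notin T$. This condition holds initially and changes at every step. At each step, therefore, some test in a deciding set changes its outcome. By Lemma 4, each test changes its outcome at most once along the chain. Hence there are at least $2^{n+1}-4n-4$ tests. ∎
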